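# Scale-free network optimization in the long run: oscillations and algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rebeschini and Tatikonda proposed to use decay of correlation to update a min-cost flow after one local perturbation, at a cost independent of the size $n$ of the network. We ask whether such updates can be repeated indefinitely. We answer this question through an oscillation inequality for the vertex prices, valid on every graph. Consider a bounded-degree expander, costs of any fixed condition number, and external flows that each stay in an interval of length $B$. The optimal flow can then be kept within $\varepsilon$, on every edge and at all times, by rewriting $O(\varepsilon^{-1}\log(2+\min\{n,B/\varepsilon\}))$ entries per unit of perturbation. If the error is measured on the external flows instead, a deterministic local algorithm attains the same bound in running time. Both bounds are optimal on every expander and for all such costs.

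## 1 Introduction

The demands on a large network change many times, usually in a few places at once, and one would like to pay only for what has changed. Rebeschini and Tatikonda (2016, 2019) studied this for the min-cost flow problem

$$x^\star(b):=\arg\min\Big\{\sum_{e\in E}f_e(x_e):Ax=b\Big\},$$

where $A$ is the incidence matrix of a graph and $b$ is the external flow. They established exponential decay of the effect of a local perturbation $p$ under a spectral gap assumption. They then proposed to approximate $x^\star(b+p)$ by working only near the support of $p$.

Such a method starts from an exact solution and returns an inexact one, so its guarantee does not cover a second use. The neglected effects are small on each edge, but their $\ell_1$-norm can be of order $\log n$, and they accumulate. This raises the question of the present paper.

*Does reoptimization remain scale-free along an arbitrarily long sequence of perturbations?*

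A *stream* is a sequence $b_0,\dots,b_T\in\operatorname{Im}(A)$. Its *length* and *width* are

$$M:=\sum_{t=1}^T\|b_t-b_{t-1}\|_1,\qquad B:=\max_{s,t}\|b_t-b_s\|_\infty .$$

We show that on expanders the worst-case cost of accuracy $\varepsilon$ is of order

$$\frac M\varepsilon\,\Lambda,\qquad \Lambda:=\log\big(2+\min\{n,B/\varepsilon\}\big).$$

The answer is therefore yes when the external flows stay bounded, and no otherwise. The paper has three parts.

**1) Oscillation of prices: sensitivity along a stream.** In Section 2 we rank the swings of the price (Lagrange multiplier) at each vertex by height. We show that the height of the $i$-th swing, as a function of the vertex, satisfies an energy estimate of the kind known for a single perturbation. The *sum over all $i$* of these energies is controlled by $M$, with no loss in $n$ or $T$. The estimate holds on every graph. It applies both to optimal prices and to the iterates of any relaxation method that does not overshoot.

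**2) Foundation of long-run reoptimization: the number of rewrites.** In Section 3 we show that on an expander $O(M\Lambda/\varepsilon)$ rewrites suffice to keep every entry of the flow within $\varepsilon$ of optimal. We prove a matching lower bound for every expander and every choice of costs.

**3) Scale-free algorithms for streams.** In Section 4 we show that threshold relaxation makes $O(M\Lambda/\varepsilon)$ local moves while maintaining a flow that is exactly optimal for some $\tilde b_t$ with $\|\tilde b_t-b_t\|_\infty\le\varepsilon$. This too is optimal. In contrast, no deterministic algorithm can *compute* an entrywise approximation at scale-free cost, although few entries need rewriting.

**Remark 1 (Relation to earlier work).** For quadratic costs on expanders, a unit perturbation changes the flow by $O(\log n)$ in $\ell_1$, and this is tight (Kelner and Maymounkov, 2011; Florescu et al., 2024). This gives $O(M\log n/\varepsilon)$ rewrites, the best earlier bound we know. Dynamic Laplacian solvers such as that of Durfee et al. (2019) treat more general graphs and updates, at a cost that grows with $n$.

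Dimension-free amortized bounds are known for dynamic PageRank (Zhang et al., 2016) and for nonlinear variants (Banihashem et al., 2026). There each push destroys a fixed fraction of the residual that it moves. In a flow problem the residual is conserved, so that argument is unavailable.

Several of our tools are classical:

- the play operator and its relation to truncated variation (Brokate and Sprekels, 1996; Łochowski and Ghomrasni, 2015);
- $\ell_1$-nonexpansiveness of monotone conservative maps (Crandall and Tartar, 1980);
- energy estimates for truncations of a single solution (Bénilan et al., 1995).

The algorithm is dual relaxation (Bertsekas et al., 1987) with a threshold as in Andersen et al. (2006). To our knowledge, the oscillation inequality and the resulting bounds are new.

**Remark 2 (Notation).** The graph $G=(V,E)$ is simple, connected and arbitrarily oriented. It has $n\ge2$ vertices and degrees at most $k$, where $k\ge2$. We write $L:=AA^T$ and $L_w:=A\operatorname{diag}(w)A^T$, and $\gamma>0$ is the second smallest eigenvalue of $L$. The costs are $C^2$ and scaled so that $1\le f_e''\le Q$. We set

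$$\kappa:=8Q/\gamma .$$

Constants in $O(\cdot)$ depend only on $k$ and $\kappa$. Vectors in $\operatorname{Im}(A)$ sum to zero, so their positive parts carry half of their $\ell_1$-norm. In particular, $B\le M/2$. Inserting a point of the segment $[b_{t-1},b_t]$ into a stream changes neither $M$ nor $B$. Time intervals are called disjoint if their interiors are disjoint.

## 2 Oscillation of prices: sensitivity along a stream

Let $g_e:=(f_e')^{-1}$. For a vector of *prices* $y\in\mathbb R^V$, define

$$X(y)_e:=g_e\big((A^Ty)_e\big),\qquad F(y):=AX(y).$$

The Lagrange conditions give $X(y)=x^\star(F(y))$, and show that every $b\in\operatorname{Im}(A)$ equals $F(y)$ for some $y$. Since $1/Q\le g_e'\le1$, for all $y,y'$ there is $w\in[1/Q,1]^E$ such that

$$X(y)-X(y')=\operatorname{diag}(w)A^T(y-y'),\qquad F(y)-F(y')=L_w(y-y').\tag{1}$$

Thus $b$ determines $y$ up to an additive constant. Also,

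$$\|x^\star(b)-x^\star(b')\|_2^2\le(b-b')^TL_w^+(b-b')\le\tfrac\kappa8\|b-b'\|_2^2.\tag{2}$$

We use the spectral gap in the following form. If $\psi\in\mathbb R^V$ vanishes on at least $\theta n$ vertices, Cauchy–Schwarz gives $(\mathbf 1^T\psi)^2\le(1-\theta)n\|\psi\|_2^2$. Hence

$$\theta\gamma\|\psi\|_2^2\le\psi^TL\psi.\tag{3}$$

**Definition 3 (Non-overshooting trajectory).** Let $(b_t)$ be a stream, let $(y_t)$ be prices, and let $r_t:=b_t-F(y_t)$ be the *residual*. The trajectory $(y_t,b_t)$ is *non-overshooting* if $r_0=0$ and

$$\big(y_t(v)-y_{t-1}(v)\big)\,r_t(v)\ge0\qquad\text{for all }t\ge1,\ v\in V.$$

Optimal prices have $r_t=0$, so they qualify for any choice of the additive constants.

For $a>0$, let $N_a(v)$ be the largest $N$ for which there are $2N-1$ successive disjoint time intervals over which $y(v)$ alternately rises by more than $a$ and falls by more than $a$, starting with a rise. Set $N_a(v)=0$ if there is no such rise. The *height of the $i$-th swing* at $v$ is

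$$h_i(v):=\sup\{a>0:N_a(v)\ge i\},\qquad \sup\varnothing:=0.$$

Thus $N_a(v)\ge i$ if and only if $h_i(v)>a$. For $a\geq 0$, the *upward truncated variation* is

$$R_a(v):=\max\sum_{[s,t]}\big(y_t(v)-y_s(v)-a\big),$$

where the maximum is over families of disjoint intervals. Write $N_a:=\sum_vN_a(v)$ and $R_a:=\sum_vR_a(v)$.

Replacing $f_e(x),y,b$ by $f_e(-x),-y,-b$ preserves all our assumptions. Every statement about rises therefore also holds for falls.

**Theorem 4 (Oscillation inequality).** *Consider a non-overshooting trajectory whose stream has length $M$ and width $B$. For $0<a<a'$, let $\psi_i:=\min\{(h_i-a)_+,\,a'-a\}$. Then*

$$\sum_{i\ge1}\psi_i^TL\psi_i\le2Q\,(a'-a)\min\{M,\;2BN_a\}.$$

The proof replaces each price by a lazy approximation that rises as little as possible. A dual gradient step cannot increase the total rise of these approximations, and this forces neighboring prices to swing together. The facts about real sequences that we need are in Lemma 13 of Appendix A.

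**Proof.** Fix $c>0$. Let $z_0:=0$, and let $z_t(v)$ be the projection of $z_{t-1}(v)+y_t(v)-y_{t-1}(v)$ onto $[0,c]$. Put $\ell_t:=y_t-z_t$.

For each $v$, Lemma 13(i) provides $N_c(v)$ successive disjoint intervals $[s_i,t_i]$, depending on $v$, such that $z_{s_i}(v)=0$, $z_{t_i}(v)=c$, and

$$\sum_i\big(\ell_{t_i}(v)-\ell_{s_i}(v)\big)=\sum_t\big(\ell_t(v)-\ell_{t-1}(v)\big)_+ .\tag{4}$$

Moreover, $y(v)$ increases at step $t_i$, and it decreases at step $s_i$ unless $s_i=0$. By Definition 3,

$$F(y_{t_i})_v\le b_{t_i}(v),\qquad F(y_{s_i})_v\ge b_{s_i}(v).\tag{5}$$

*Step 1: a gradient step.* Let $\ell'_t:=\ell_t-F(\ell_t)/k$. By (1),

$$\ell'_t-\ell'_{t-1}=(I-L_w/k)(\ell_t-\ell_{t-1})$$

for some $w$ depending on $t$. The matrix $I-L_w/k$ is doubly stochastic, so it does not increase the sum of the positive parts of a vector. Together with (4), this gives

$$\sum_{v,i}\big(\ell'_{t_i}(v)-\ell'_{s_i}(v)\big)\le\sum_{v,t}\big(\ell'_t(v)-\ell'_{t-1}(v)\big)_+\le\sum_{v,i}\big(\ell_{t_i}(v)-\ell_{s_i}(v)\big).$$

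Equivalently,

$$\sum_{v,i}\big(F(\ell_{t_i})_v-F(\ell_{s_i})_v\big)\ge0.\tag{6}$$

*Step 2: return to the true prices.* By (1),

$$F(y_t)_v-F(\ell_t)_v=\sum_{u\sim v}w_{uv}\big(z_t(v)-z_t(u)\big),$$

with weights $w_{uv}\ge1/Q$ that depend on $t$. All terms are nonnegative at $t=t_i$ and nonpositive at $t=s_i$. Define

$$d_i(v,u):=z_{s_i}(u)+c-z_{t_i}(u)\ge0.$$

Subtracting the two identities, summing, and using (5) and (6), we get

$$\frac1Q\sum_v\sum_{u\sim v}\sum_id_i(v,u)\le\sum_{v,i}\big(b_{t_i}(v)-b_{s_i}(v)\big)\le\min\{M/2,\;BN_c\}.\tag{7}$$

*Step 3: swings at a neighbor.* Let $0<\eta<c/2$. If $d_i(v,u)<\eta$, then $z_{s_i}(u)<\eta$ and $z_{t_i}(u)>c-\eta$. Along the indices with this property, $z(u)$ alternately rises and falls by more than $c-2\eta$. By Lemma 13(ii), there are at most $N_{c-2\eta}(u)$ such indices. Hence

$$\sum_id_i(v,u)\ge\int_0^{c/2}\big(N_c(v)-N_{c-2\eta}(u)\big)_+d\eta=\frac12\sum_{i\ge1}\mathbf 1_{h_i(v)>c}\,\big(c-h_i(u)\big)_+ .$$

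The equality holds because $(N_c(v)-N_x(u))_+$ counts the $i$ with $h_i(v)>c$ and $h_i(u)\le x$.

Insert this in (7) and integrate over $c\in[a,a']$, using $N_c\le N_a$. Whenever $\psi_i(v)>\psi_i(u)$, we have

$$\int_a^{a'}\mathbf 1_{h_i(v)>c}\,\big(c-h_i(u)\big)_+dc\ge\tfrac12\big(\psi_i(v)-\psi_i(u)\big)^2 .$$

Summing over edges and over $i$ proves the theorem. ∎

A common oscillation of all prices has no energy. Once it is excluded, the spectral gap turns Theorem 4 into a count of swings.

**Corollary 5 (Oscillation with a spectral gap).** *In the setting of Theorem 4, suppose that $N_a(v)=0$ for at least $n/4$ vertices. Then*

$$N_{c+x}\le\frac\kappa x\min\{M,\;2BN_c\}\qquad\text{for all }c\ge a,\ x>0,\tag{8}$$

*and*

$$R_{2a}\le2\kappa M\log(1+4\kappa B/a).\tag{9}$$

**Proof.** Apply Theorem 4 at the levels $c$ and $c+x$. Each $\psi_i$ vanishes on at least $n/4$ vertices, and $\sum_i\|\psi_i\|_2^2\ge x^2N_{c+x}$. So (3) gives (8).

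If $B=0$, then $N_c=0$ for all $c>a$, and (9) is immediate. Otherwise (8) gives $N_{c+4\kappa B}\le N_c/2$ for $c\ge a$. By Lemma 13(iii),

$$R_{2a}=\int_{2a}^\infty N_c\,dc\le2\int_{2a}^{2a+4\kappa B}N_c\,dc\le2\int_{2a}^{2a+4\kappa B}\frac{\kappa M}{c-a}\,dc .$$

This is (9). ∎

## 3 Foundation of long-run reoptimization: the number of rewrites

A *rewrite* of a sequence of flows $(x_t)$ is a pair $(t,e)$ with $x_t(e)\ne x_{t-1}(e)$. Any algorithm that stores the flow explicitly pays for each rewrite. We consider two notions of accuracy, each required at all times:

- *forward error* $\varepsilon$ means $\|x_t-x^\star(b_t)\|_\infty\le\varepsilon$;
- *backward error* $\varepsilon$ means $x_t=x^\star(\tilde b_t)$ for some $\tilde b_t$ with $\|\tilde b_t-b_t\|_\infty\le\varepsilon$.

### 3.1 Tracking the optimal flow

To apply Corollary 5 to optimal prices, we must choose their additive constants. The following lemma, proved in Appendix B, does so.

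**Lemma 6 (Normalization of prices).** *Every stream of length $M$ admits prices $y_t$ with $F(y_t)=b_t$ such that at least $n/2$ vertices satisfy $\max_t|y_t(v)-y_0(v)|\le8\kappa M/n$.*

The *lazy rule* starts from $x_0=x^\star(b_0)$. At time $t$ it resets an entry to $x^\star(b_t)_e$ if the stored value is off by more than $\varepsilon$, and otherwise leaves it unchanged. The rule is online and has forward error $\varepsilon$.

**Theorem 7 (Scale-free tracking).** *On every stream of length $M$ and width $B$, the number of rewrites made by the lazy rule is at most*

$$\frac{16k\kappa M}{\varepsilon}\Big(4+\log\big(1+\min\{n,\;32\kappa B/\varepsilon\}\big)\Big).$$

**Proof.** Each rewrite of $e$ ends an interval, begun at its previous rewrite or at time $0$, over which $x^\star_e$ changes by more than $\varepsilon$. For fixed $e$ these intervals are disjoint.

For the analysis, insert points and cut the stream into windows of length $\varepsilon n/(128\kappa)$, the last possibly shorter. Each cut point is interior to at most one interval per edge. The number of intervals not contained in a window is therefore at most

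$$\frac{kn}2\cdot\frac{128\kappa M}{\varepsilon n}=\frac{64k\kappa M}\varepsilon .$$

In a window of length $M'$, choose prices by Lemma 6. At least half of the vertices then have no rise or fall exceeding $\varepsilon/8$. The width of the window is at most $\min\{B,M'/2\}$, so (9) gives

$$R_{\varepsilon/4}\le2\kappa M'\log\big(1+\min\{n,32\kappa B/\varepsilon\}\big).$$

The same bound holds for falls.

Since $g_e$ is $1$-Lipschitz, over each interval of $e$ inside the window the price at some endpoint changes by more than $\varepsilon/2$. This contributes more than $\varepsilon/4$ to the upward or downward truncated variation at that endpoint. Each vertex lies on at most $k$ edges. So the number of these intervals is at most $8k/\varepsilon$ times the displayed bound. Summing over windows completes the proof. ∎

### 3.2 Optimality

For fixed $k$ and $\kappa$, the following bounds are of order $M\Lambda/\varepsilon$ as soon as $\min\{n,B/\varepsilon\}\ge4k$.

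**Theorem 8 (Lower bounds on every network).** *Fix $G$, the costs, and $B,\varepsilon>0$. Suppose that $J:=\lfloor\log_k\min\{n,B/(4\varepsilon)\}\rfloor\ge1$. There are streams of width $B$ and arbitrarily large length $M$, supported on two vertices, on which*

1. *forward error $\varepsilon$ requires at least $JM/(12\varepsilon)$ rewrites;*
2. *backward error $\varepsilon$ requires at least $JM/(6\sqrt\kappa\,\varepsilon)$ rewrites.*

*This holds even if the stream is known in advance.*

**Proof.** Fix a vertex $u$. Let $V_j$ be the ball of radius $j$ around $u$, and let $C_j$ be the set of edges leaving it. The cuts $C_j$ are disjoint, $|V_j|<k^{j+1}$, and $|C_j|\le k^{j+1}$. We can therefore choose $u'\notin V_{J-1}$.

Let $b_t=\theta_t(\mathbf 1_u-\mathbf 1_{u'})$, where $\theta_t$ sweeps back and forth between $0$ and $B$ in steps of at most $\varepsilon$. Each sweep has length $2B$. Under either notion of error, during a sweep the net flow across $C_j$ changes by at least $B-2\varepsilon k^{j+1}\ge B/2$, for every $0\le j<J$. Thus

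$$\sum_t\|x_t-x_{t-1}\|_1\ge JM/4.$$

By (1), the increment $x^\star(b_t)-x^\star(b_{t-1})$ is an electrical flow of value at most $\varepsilon$ between $u$ and $u'$. It is acyclic, so its entries are at most $\varepsilon$ in absolute value. With forward error $\varepsilon$, a rewrite therefore moves an entry by at most $3\varepsilon$. This proves the first claim.

With backward error $\varepsilon$, suppose that a step rewrites $m$ entries. Then $\tilde b_t-\tilde b_{t-1}$ has at most $2m$ nonzero entries, each at most $3\varepsilon$ in absolute value. By (2) and Cauchy–Schwarz, $\|x_t-x_{t-1}\|_1\le\frac32\sqrt\kappa\,\varepsilon m$. This proves the second claim. ∎

**Remark 9 (Exact feasibility).** Neither notion of error requires $Ax_t=b_t$, and some such relaxation is necessary even for one perturbation. Take the $6$-regular Ramanujan graphs of logarithmic girth from Appendix D, with $f_e(x)=x^2/2$ and $b=0$. The projection $A^TL^+A$ has trace $n-1$ and there are $3n$ edges. So for some edge $e$, the perturbation $p=A\mathbf 1_e$ has $x^\star(p)_e<1/3$.

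A feasible flow other than $\mathbf 1_e$ differs from it on a whole cycle. Hence feasibility together with forward error $1/2$ costs $\Omega(\log n)$ rewrites. For the same reason, freezing the flow outside a ball around $e$ leaves an error above $2/3$ as long as the ball is a tree. The exponential bias bound in Section 4.2 of Rebeschini and Tatikonda (2016) therefore does not hold as stated. We do not use it.

## 4 Scale-free algorithms for streams

The lazy rule consults $x^\star(b_t)$, so Theorem 7 does not bound running time. We now apply the oscillation inequality to the iterates of an algorithm.

### 4.1 Threshold relaxation

**Definition 10 (Threshold relaxation).** Maintain prices $y$, the flow $x=X(y)$, and the residual $r=b-Ax$, starting from the exact solution for $b_0$. Split each nonzero perturbation $p$ into $\lceil16\|p\|_1/(\varepsilon|\operatorname{supp}p|)\rceil$ equal pieces. After adding a piece to $b$, repeat the following *move* as long as possible: choose any vertex $v$ with $|r(v)|>\varepsilon$, and add $\operatorname{sign}(r(v))\,\varepsilon/(4k)$ to $y(v)$.

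A move shifts the marginal cost $f_e'(x_e)$ by $\pm\varepsilon/(4k)$ on the edges at $v$. It takes at most $k$ evaluations of the functions $g_e$, and the prices themselves need not be stored. Adding the pieces of $p$ takes $O(|\operatorname{supp}p|+\|p\|_1/\varepsilon)$ operations. The algorithm does not need to know $n$, $B$, $Q$ or $\gamma$.

### 4.2 Dimension-free amortized complexity

**Theorem 11 (Error and complexity).** *On every stream of length $M$ and width $B$, and for every order of the moves, threshold relaxation makes at most*

$$\frac{272\,k\kappa M}{\varepsilon}\Big(1+\log\big(5+4\min\{n,B/\varepsilon\}\big)\Big)$$

*moves. Its flows have backward error $\varepsilon$, and they satisfy*

$$\|x_t-x^\star(b_t)\|_2^2\le\tfrac\kappa8\,\varepsilon\min\{M,n\varepsilon\},\qquad\|x_t-x^\star(b_t)\|_\infty\le8\kappa\varepsilon\log_2n .$$

The proof is in Appendix C. By Theorem 8, the number of moves is optimal up to a factor depending on $k$ and $\kappa$. The root-mean-square error stays $O(\varepsilon)$ forever, with no global recomputation. The bound has no additive term in $n$, so it also covers short streams. For example, a single unit perturbation is resolved to $\ell_2$-error $\eta\le1/2$ in $O(\eta^{-2}\log(1/\eta))$ moves, for any fixed condition number.

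### 4.3 The cost of computing every entry

Running the algorithm with threshold $\varepsilon/(8\kappa\log_2n)$ gives forward error $\varepsilon$ in

$$O\Big(\frac{M\log n}{\varepsilon}\,\log\Big(2+\frac{B\log n}{\varepsilon}\Big)\Big)\tag{10}$$

moves. Some dependence on $n$ is unavoidable here, even if the graph is known and we charge only for inspecting cost functions.

**Theorem 12 (Forward error cannot be computed at scale-free cost).** *There are constants $c_0>0$ and $C_0>1$, and an infinite family of $6$-regular Ramanujan graphs, with the following property. Let $1\le m\le c_0\log n$ be an integer, and let $\rho\log n\ge C_0^m\varepsilon$. There is a nonzero $p\in\operatorname{Im}(A)$ with entries in $\{0,\pm\rho\}$ such that any deterministic algorithm computing $x^\star(p)$ with forward error $\varepsilon$, for all costs $f_e(x)=a_ex^2/2$ with $a_e\in[1,3]$, inspects at least $m\|p\|_1/(2\rho)$ of the $a_e$ on some instance.*

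The proof is in Appendix D. The warm start $x^\star(0)=0$ is the same for all these costs, so it does not help.

Taking $m=1$ and $B=\rho=C_0\varepsilon/\log n$ gives $\Omega(M\log n/\varepsilon)$ inspections, which matches (10). Taking $\rho=1$ and $\varepsilon\le1$ gives $\Omega(M\log\log n)$ inspections for a stream of width $1$ made of unit source–sink pairs. For such unit streams we do not close the gap to (10), and we prove no analogue of Theorem 12 for randomized algorithms.

## Appendix A. Lazy paths

The next lemma collects elementary properties of the play operator; compare Łochowski and Ghomrasni (2015). We prove them in the form used above.

**Lemma 13.** *Let $(y_t)$ be a finite real sequence and let $c>0$. Let $z_0=0$, let $z_t$ be the projection of $z_{t-1}+y_t-y_{t-1}$ onto $[0,c]$, and let $\ell=y-z$.*

*(i) With $N=N_c(y)$, there are times $s_1<t_1<\dots<s_N<t_N$ such that $z_{s_i}=0$, $z_{t_i}=c$, and $\sum_i(\ell_{t_i}-\ell_{s_i})=\sum_t(\ell_t-\ell_{t-1})_+$. Moreover, $y_{t_i}>y_{t_i-1}$, and either $s_i=0$ or $y_{s_i}<y_{s_i-1}$.*

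*(ii) $N_a(z)\le N_a(y)$ for all $a>0$.*

*(iii) $R_a(y)=\int_a^\infty N_x(y)\,dx$ for all $a\ge0$.*

**Proof.** (i) If $\ell_t>\ell_{t-1}$, then $z_t=c$ and $y_t>y_{t-1}$. If $\ell_t<\ell_{t-1}$, then $z_t=0$ and $y_t<y_{t-1}$.

Group the nonzero increments of $\ell$ into maximal runs of equal sign. Let $t_i$ be the time of the last increment of the $i$-th positive run. Let $s_i$ be that of the preceding negative run, or $0$ if there is none. These times have the stated properties, and it remains to count them.

The sequence $y$ rises by more than $c$ on $[s_i,t_i]$ and falls by more than $c$ on $[t_i,s_{i+1}]$. So there are at most $N_c(y)$ positive runs. Conversely, a rise or fall of $y$ by more than $c$ forces an increment of $\ell$ of the same sign. So there are at least $N_c(y)$.

(ii) Suppose $s<t$ and $z_t>z_s$. Let $s'$ be the last time in $[s,t]$ at which $z=0$, or $s'=s$ if there is none. Then $\ell$ is nondecreasing on $[s',t]$, and

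$$y_t-y_{s'}\ge z_t-z_{s'}\ge z_t-z_s.$$

Thus every rise of $z$ contains a rise of $y$ at least as large. The same holds for falls, using the last time at which $z=c$.

(iii) For every interval $[s,t]$ we have $y_t-y_s-c\le\ell_t-\ell_s$. Hence $R_c(y)\le\sum_t(\ell_t-\ell_{t-1})_+$, and the $N_c(y)$ intervals in (i) attain this bound.

The function $c\mapsto R_c(y)$ is a maximum of finitely many affine functions, and the slope of each is minus its number of intervals. So $-N_c(y)$ is a subgradient at every $c>0$. Since $R_c(y)=0$ for large $c$, integration gives the claim. ∎

## Appendix B. Normalization of prices: proof of Lemma 6

Let $\operatorname{med}$ denote the median, taken as the average of the two middle entries when $n$ is even. It is monotone and odd, and it commutes with adding constants. Put $K:=\kappa/4$ and assume $M>0$.

**A single perturbation.** For $w\in[1/Q,1]^E$, $\phi\in\mathbb R^V$ and $a>0$,

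$$\big|\{v:|\phi(v)-\operatorname{med}\phi|\ge a\}\big|\le K\|L_w\phi\|_1/a.\tag{11}$$

Indeed, $\psi:=\min\{(\phi-\operatorname{med}\phi)_+,a\}$ vanishes on at least $n/2$ vertices. By (3),

$$\tfrac\gamma2\|\psi\|_2^2\le\psi^TL\psi\le Q\,\psi^TL_w\phi\le\tfrac12Qa\|L_w\phi\|_1 .$$

Adding the same estimate for $-\phi$ gives (11).

**Running maxima.** Choose any optimal prices $\nu_t$, and set

$$\phi_{s,t}:=\nu_t-\nu_s-\operatorname{med}(\nu_t-\nu_s),\qquad y_t:=\nu_0+\phi_{0,t},\qquad U:=\max_t\phi_{0,t},$$

where the maximum is entrywise. If $t$ attains the maximum at $v$, then $\nu_0+U-y_t$ is nonnegative and vanishes at $v$. So (1) gives $F(\nu_0+U)_v\le b_t(v)$.

The positive part of $F(\nu_0+U)-b_0$ therefore has sum at most $M/2$, and this vector has $\ell_1$-norm at most $M$. By (1) and (11),

$$|\{v:U(v)\ge\operatorname{med}U+a\}|\le KM/a.\tag{12}$$

**Bisection.** For fixed graph and costs, let $\mu(M)$ be the supremum of $\operatorname{med}U$ over streams of length $M$. By (11), $\|\phi_{0,t}\|_\infty\le KM$, so $\mu(M)\le KM$. With $\tau:=KM/n$, we claim that

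$$\mu(M)\le\mu(M/2)+14\tau.\tag{13}$$

Insert a time $s$ that splits the stream into two parts of length $M/2$. This can only increase $U$. Let $U'$ and $U''$ be the corresponding maxima for the two parts.

For $t\ge s$, (11) shows that each of $|\phi_{0,s}|$ and $|\phi_{s,t}|$ reaches $3\tau$ on at most $n/6$ vertices. The median of $\phi_{0,s}+\phi_{s,t}$ is thus at most $6\tau$ in absolute value. Subtracting that median from this sum gives $\phi_{0,t}$. Hence

$$U\le\max\{U',\ \phi_{0,s}+U''+6\tau\}.$$

By (11) and (12), each of the inequalities

$$U'<\operatorname{med}U'+4\tau,\qquad U''<\operatorname{med}U''+4\tau,\qquad\phi_{0,s}<4\tau$$

fails on at most $n/8$ vertices. So $U\le\mu(M/2)+14\tau$ on more than half of the vertices. This proves (13).

Iterating (13) and using $\mu(M/2^j)\to0$ gives $\mu(M)\le28\tau$. By (12), $U\le32\tau$ outside a set of at most $n/4$ vertices. By symmetry, the same holds for $\max_t(-\phi_{0,t})$. Since $32\tau=8\kappa M/n$, the lemma follows. ∎

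## Appendix C. Proof of Theorem 11

We bound the number of moves in any finite initial part of the execution. This also proves termination. Each move, and each addition of a piece, counts as one time step.

**Windows.** Every piece has $\ell_1$-norm at most $n\varepsilon/16$. Group consecutive pieces, with the moves that follow them, into windows of length at most $n\varepsilon/8$, all but the last of length at least $n\varepsilon/16$.

At the start of a window $\|r\|_\infty\le\varepsilon$, and $r=0$ for the first window. Prepend to each window the state with the same prices and external flow $b-r$, which has zero residual. The length $M'$ and width $B'$ of the extended window satisfy

$$M'\le\tfrac98n\varepsilon,\qquad B'\le\min\{B+\varepsilon,\;n\varepsilon\},\qquad\sum_{\text{windows}}M'\le17M.\tag{14}$$

For the last inequality, charge each added length, which is at most $n\varepsilon$, to the preceding window.

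An upward move at $v$ transfers at most $\varepsilon/4$ of residual from $v$ to its neighbors, and leaves $r(v)>3\varepsilon/4$. Downward moves are symmetric. Each extended window is therefore a non-overshooting trajectory.

**Changes of direction.** Fix a window. An *up-run* at $v$ is a maximal sequence of upward moves at $v$ with no downward move at $v$ in between. Define

$$\Phi:=\sum_vr(v)_+,\qquad q(v):=\min\{r(v)_+,\;3\varepsilon/4\}.$$

Let $D$ be the accumulated total of all decreases of the $q(v)$. There are three kinds of step.

- An upward move does not increase $\Phi$, and it decreases no $q(v)$.
- In a downward move, the residual of the moving vertex stays negative and no other residual increases. So $\Phi$ drops by at least the increase of $D$.
- Adding a perturbation $p$ increases $\Phi+D$ by at most $\|p\|_1/2$.

Thus $\Phi+D\le M'/2$ at the end of the window.

At the end of an up-run $q(v)=3\varepsilon/4$, and at the next downward move at $v$, if there is one, $q(v)=0$. So $3\varepsilon/4$ times the number of up-runs is at most the final value of $D+\sum_vq(v)\le D+\Phi$. The number of up-runs is therefore at most

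$$\frac{2M'}{3\varepsilon}\le\frac{3n}4 .$$

It follows that at least $n/4$ vertices never move up, and that $N_c\le2M'/(3\varepsilon)$ for all $c>0$.

**Number of moves.** Apply Lemma 13(iii), and (9) with $a=\kappa\varepsilon$. The total upward movement in the window is

$$R_0=\int_0^{2\kappa\varepsilon}N_c\,dc+R_{2\kappa\varepsilon}\le2\kappa M'\big(1+\log(1+4B'/\varepsilon)\big).$$

The same bound holds for the downward movement. Dividing by the step $\varepsilon/(4k)$ and summing with (14) gives the stated number of moves.

**Errors.** After each perturbation has been processed, $x_t=x^\star(b_t-r_t)$ with $\|r_t\|_\infty\le\varepsilon$. Moves do not increase $\|r\|_1=2\Phi$, so $\|r_t\|_1\le\min\{M,n\varepsilon\}$. The $\ell_2$ bound follows from (2).

Let $y^\star$ be optimal prices for $b_t$ with $\operatorname{med}(y^\star-y_t)=0$. The two-point trajectory from $(y_t,b_t-r_t)$ to $(y^\star,b_t)$ has zero residuals and width at most $\varepsilon$. For this trajectory and every $c>0$,

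$$N_c=|\{v:y^\star(v)-y_t(v)>c\}|\le n/2.$$

By (8), $N_{c+4\kappa\varepsilon}\le N_c/2$. After $\lfloor\log_2n\rfloor$ halvings the count is zero. Arguing likewise for falls, we get $\|y^\star-y_t\|_\infty\le4\kappa\varepsilon\log_2n$. The $\ell_\infty$ bound now follows from (1). ∎

## Appendix D. Proof of Theorem 12

Lubotzky et al. (1988) construct infinitely many $6$-regular graphs of girth $g\ge\frac23\log_5n$ for which $P:=I-L/6$ has norm at most $\lambda:=\sqrt5/3$ on $\mathbf 1^\perp$. We use the sufficiently large members of this family.

**The linear response.** Let

$$\Pi:=A^TL^+A=\frac16\sum_{t\ge0}A^TP^tA.$$

On the $6$-regular tree, $P$ has norm $\lambda$ and $L^{-1}(u,v)=\frac5{24}5^{-d(u,v)}$. So on the tree the same series has entries $\pm\frac2{15}5^{-d}$ for distinct edges whose nearest endpoints are at distance $d$.

Lifting walks to the tree shows that the terms with $t+d+2<g$ agree in the two series. In both, the entries of $A^TP^tA$ are at most $2\lambda^t$ in absolute value. Hence there is a small $c_0>0$ such that balls of radius $3c_0\log n$ in $G$ are trees and

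$$|\Pi(e,e')|\ge\tfrac1{10}5^{-d(e,e')}\qquad\text{for }e\ne e',\ d(e,e')\le3c_0\log n.\tag{15}$$

**The perturbation.** Greedy selection gives a set $Z$ of even size $|Z|\ge n/6^{2m+2}$ whose pairwise distances exceed $2m$. Let $p$ equal $\rho$ on half of $Z$, $-\rho$ on the other half, and $0$ elsewhere.

After a common rescaling, the allowed costs are $x^2/(2w_e)$ with $w_e\in[1/2,3/2]$. Run the algorithm on $w\equiv1$, whose optimal flow is $x=A^TL^+p$. Let $H$ be the set of inspected edges, and suppose that $|H|<m|Z|/2$.

For each $z\in Z$, consider the $m$ cuts around the balls of radii $0,\dots,m-1$ centered at $z$. All these cuts are disjoint. So at least half of the $z\in Z$ have a cut $C(z)$ that misses $H$; call these vertices *good*. Every flow $x'$ with $Ax'=p$ satisfies $\sum_{e\in C(z)}|x'_e|\ge\rho$.

**An indistinguishable instance.** Fix an edge $e_0$. Put $\sigma_e:=\operatorname{sign}\Pi(e_0,e)$ for $e\notin H\cup\{e_0\}$, and $\sigma_e:=0$ otherwise. Minimize

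$$\sum_e\Big(\tfrac12s_e^2-\tfrac14\sigma_es_e|s_e|\Big)-p^T\phi,\qquad s=A^T\phi,$$

over $\phi\in\mathbf 1^\perp$. This function is $C^1$ and coercive, so a minimizer exists. At the minimizer, the flow $x'_e:=s_e-\frac12\sigma_e|s_e|$ satisfies $Ax'=p$.

We have $x'_e=w_es_e$ with $w_e:=1-\frac12\sigma_e\operatorname{sign}(s_e)\in[1/2,3/2]$. Thus $x'$ is the optimal flow for $w$. Since $w=1$ on $H$, the algorithm returns the same answer on both instances.

Now $x=\Pi x'$, $\Pi s=s$, and $x'_{e_0}=s_{e_0}$. Therefore

$$x'_{e_0}-x_{e_0}=\frac12\sum_{e\notin H\cup\{e_0\}}|\Pi(e_0,e)|\,|s_e|\ge\frac13\sum_{e\notin H\cup\{e_0\}}|\Pi(e_0,e)|\,|x'_e| .$$

By (15), each good $z$ with $m<d(z,e_0)\le2c_0\log n$ contributes at least $\frac\rho{30}5^{-m-d(z,e_0)}$ to the right side, through its cut $C(z)$.

In this range, exactly $6\cdot5^d$ edges lie at distance $d$ from $z$, and there are at least $\frac{c_0}2\log n$ values of $d$. Averaging over the $3n$ choices of $e_0$, we find one for which

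$$x'_{e_0}-x_{e_0}\ge\frac{c_0}{60}\,\frac{|Z|}{n}\,5^{-m}\rho\log n>2C_0^{-m}\rho\log n\ge2\varepsilon,$$

provided $C_0$ is large enough. The common answer cannot be within $\varepsilon$ of both optimal flows. Hence $|H|\ge m|Z|/2=m\|p\|_1/(2\rho)$. ∎
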